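\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[compress]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}

\title{The Price of Unverifiable Data: Distributed Estimation under Limited Liability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator that buys measurements from strategic agents cannot see how much effort they exert or whether their reports are genuine. Known mechanisms pay each agent only its effort cost on average, but they rely on unbounded fines. We determine the least expected payment, over all mechanisms and without ground truth, when fines are bounded or impossible. In linear Gaussian models, including dynamic ones, it is given by an explicit semidefinite program for a broad class of costs. For an agent with one effort level $\xi$, cost $c$ and no fines, it equals $\max\{c(\xi),2\xi c'(\xi)/\nu\}$, where $\nu$ is the agent's residual degrees of freedom in the pooled fit. The same formula holds asymptotically in every smooth parametric model when payments grow at most linearly with the sample size. In particular, with a constant cost per sample, data about one parameter cannot be bought for less than twice their cost by any mechanism. Data about four or more parameters can be bought essentially at cost from two agents who check each other.
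\end{abstract}

\section{Introduction}
Crowdsensing systems estimate an unknown quantity from data supplied by self-interested agents. Accurate measurements are costly, reports can be fabricated, and the true value may never be observed. The usual remedy is peer prediction, which pays an agent by comparing its report with those of the others \cite{miller}. For continuous measurements and efforts, the standard payment is a constant minus a multiple of a squared disagreement \cite{cai,farokhi,chen}. Related payments have been used in dynamical systems \cite{zhao}.

Chen, Ghavidel, Gupta and Huang \cite{chen} asked for the least total compensation that secures a given mean squared error (MSE). In a scalar Gaussian model, under a curvature condition on the costs, they showed that the estimator need only reimburse the effort costs in expectation. However, their payment is unbounded below, and a platform can seldom fine its contributors. A contributor who cannot be fined may work less and hope to be lucky, so it must be left a rent. To answer the question of \cite{chen} for such contributors, one has to find the smallest possible rent.

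In this paper, we find it. Theorem~\ref{th:price} gives the exact price of an effort profile in a linear Gaussian model with several tasks per agent. With one task and no fines, the price is
\begin{equation}\label{eq:headline}
\max\Big\{c(\xi),\ \frac{2\xi c'(\xi)}{\nu}\Big\},
\end{equation}
where $\nu$ is the dimension of the agent's measurement minus its leverage in the pooled fit. Theorem~\ref{th:general} shows that (\ref{eq:headline}) also governs large samples from any smooth parametric model. The lower bounds come from a counterfeiting strategy: with a fraction $\tau$ of the requested samples from a $d$-parameter model, an agent can produce \emph{every} data set with at least about $\tau^{d/2}$ times its honest probability.

The closest work is that of Wu \cite{wu}. There, a single agent chooses the precision of a location signal and is paid between zero and a fixed budget, after the principal sees the state or a signal of her own. Wu characterizes when a prize for a sufficiently accurate report maximizes precision, also in several dimensions. For convex costs in the scalar model, Wu also finds the least expected transfer. The value $2\xi c'(\xi)$, for one scalar Gaussian signal with ground truth, is what such a prize costs as its window shrinks, and we do not claim this case as new. We treat agents who can only be checked against each other, several efforts per agent, and models with no location structure.

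Scoring rules that encourage precision are optimized in \cite{osband,neyman,li}, and contracts for flexible learning are studied in \cite{whitmeyer}. These works use ground truth. Least-cost peer payments are studied in \cite{jurca,azrieli,ichihashi} for finite signal spaces, while in \cite{hu} the quality of the data is private but exogenous. That likelihood ratios govern rents under limited liability is classical \cite{innes}, as is the observation that bundling tasks lowers these rents \cite{laux}. Our counterfeiting problem is a one-sided, multiplicative relative of sample amplification \cite{axelrod}, where the error is measured in total variation. Its solution uses Le Cam's ideas of local Gaussian approximation and discretized estimators \cite{vdv}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:opt} gives the price. Section~\ref{sec:gauss} solves special cases and presents the optimal mechanism. Section~\ref{sec:general} treats non-Gaussian data. Numerical examples and a summary follow in Sections~\ref{sec:num} and~\ref{sec:sum}.

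\paragraph*{Notation}
$\phi_S$ is the density of $\N(0,S)$, and $\|z\|_J^2=z^\top Jz$. For a symmetric matrix $X$, the matrix $X_+$ is obtained by replacing its negative eigenvalues by zero. For vectors, $\xi e^u$ has components $\xi_te^{u_t}$.

\section{Problem Statement}\label{sec:problem}
\paragraph*{Estimation Setup}
The unknown is $x\sim\N(0,\Sigma_x)$ in $\mathbb R^d$, with $\Sigma_x\succ0$. Each of $N$ sensors (or agents) performs one or more tasks. Task $t$ of sensor $i$ yields the vector
\begin{equation}
y_{it}=H_{it}x+v_{it},\qquad v_{it}\sim\N(0,\xi_{it}^{-1}I).
\end{equation}
The noises are independent of each other and of $x$. The effort $\xi_{it}\in[0,\bar\xi_{it}]$ is chosen privately, and zero effort yields no measurement. Stacking the tasks gives $y_i=H_ix+v_i$ with $D_i=\Cov(v_i)$. We write $y_{-i}$ for the measurements of the other sensors.

Sensors that are not recruited are paid nothing and removed from the model. We consider target profiles $\xi$ whose components are all positive. The best estimate from the pooled measurements then has error covariance
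\begin{equation}
\Sigma_g=\Big(\Sigma_x^{-1}+\sum_iH_i^\top D_i^{-1}H_i\Big)^{-1}.
\end{equation}
The model of \cite{chen} has $d=1$, one task per sensor, and $H_i=1$.

\paragraph*{Effort Cost}
The effort vector $\xi_i$ costs $c_i(\xi_i)$. The costs and the statistical model are common knowledge.

\begin{assumption}\label{as:cost}
We have $c_i\ge0$ and $c_i(0)=0$. Where all efforts are positive, $c_i$ is positive and continuously differentiable, with positive partial derivatives.
\end{assumption}

The Gaussian lower bound needs nothing more. The matching mechanism uses two further conditions.

\begin{assumption}\label{as:convex}
Either $u\mapsto\log c_i(e^u)$ is convex, or $y_i$ is a scalar and $c_i$ is convex.
\end{assumption}

\begin{assumption}\label{as:rank}
$\Cov(y_i,y_{-i})$ has full row rank.
\end{assumption}

The first alternative in Assumption~\ref{as:convex} covers all positive powers of an effort, concave or convex, and is preserved by sums and products. Assumption~\ref{as:rank} says that the other sensors carry some information about every linear combination of $y_i$. In the model of \cite{chen}, it holds whenever $N\ge2$.

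\paragraph*{Formulation as a Mechanism Design Problem}
A \emph{mechanism} is any protocol for exchanging messages, possibly interactive and randomized, that ends with an estimate and with payments satisfying
\begin{equation}\label{eq:LL}
p_i\ge-L .
\end{equation}
Here $L\ge0$ is the largest fine that can be collected. The mechanism does not observe $x$.

A strategy of a sensor consists of an effort vector, fixed before measuring, and a possibly randomized rule for sending messages. Its utility is $\E[p_i]-c_i(\xi_i)$. A mechanism \emph{implements} $\xi$ if it has a Nash equilibrium with efforts $\xi$ and nonnegative utilities. The \emph{price} $\Pi_i(\xi)$ is the infimum of $\E[p_i]$ over all such mechanisms and equilibria. As in \cite{chen}, the estimator wants to solve
\begin{equation}\label{eq:P}
\inf\ \sum_i\E[p_i]\qquad\text{s.t.}\quad \mathrm{MSE}\le\bar\Sigma ,
\end{equation}
now subject to (\ref{eq:LL}).

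\section{Optimization Problem at the Estimator}\label{sec:opt}
The obvious repairs of a quadratic payment do not solve (\ref{eq:P}). Adding a constant leaves the payment unbounded below, and truncating it changes the incentives. The estimator might also do better by concentrating large rewards on rare reports. We therefore need a deviation that works against every mechanism.

Given $y_{-i}$, the measurement $y_i$ has law $\N(\mu_i,S_i)$, where
\begin{equation}
\begin{gathered}
\mu_i=\E[H_ix\mid y_{-i}],\qquad S_i=B_i+D_i,\\
B_i=\Cov(H_ix\mid y_{-i}).
\end{gathered}
\end{equation}
Neither $\mu_i$ nor $B_i$ depends on the effort of sensor $i$.

\begin{lemma}\label{lem:gauss}
Consider an equilibrium with efforts $\xi$. Let $\xi_i'$ be another positive effort vector, with noise covariance $D_i'$, and put $\Delta=S_i^{-1/2}(D_i'-D_i)S_i^{-1/2}$. Sensor $i$ has a strategy with effort $\xi_i'$ under which $\E[p_i+L]$ is at least $\det(I+\Delta_+)^{-1/2}$ times its equilibrium value.
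\end{lemma}

\begin{IEEEproof}
The sensor adds to its measurement independent Gaussian noise of covariance $S_i^{1/2}(\Delta_+-\Delta)S_i^{1/2}$. It then follows its equilibrium message rule as if it had observed the result. Given $y_{-i}$, the result has law $\N(\mu_i,\tilde S)$, with $\tilde S=S_i^{1/2}(I+\Delta_+)S_i^{1/2}\succeq S_i$. Hence, pointwise,
\[
\phi_{\tilde S}\ge\det(I+\Delta_+)^{-1/2}\phi_{S_i}.
\]
With all message rules fixed, the expectation of $p_i+L$ given their inputs is a nonnegative function of those inputs. Integrating it against the two densities proves the claim.
\end{IEEEproof}

Define the \emph{residual matrix} of sensor $i$ by
\begin{equation}\label{eq:R}
\begin{split}
R_i&=D_i^{1/2}S_i^{-1}D_i^{1/2}\\
&=I-D_i^{-1/2}H_i\Sigma_gH_i^\top D_i^{-1/2}.
\end{split}
\end{equation}
The second form follows from the matrix inversion lemma. The subtracted term is the sensor's block of the hat matrix of the pooled fit, and its trace is the sensor's leverage.

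Put $g_{it}=\xi_{it}\,\partial c_i(\xi_i)/\partial\xi_{it}$, and consider the semidefinite program
\begin{equation}\label{eq:SDP}
\begin{split}
\kappa_i=\min_{\kappa,W}\quad&\kappa\\
\text{s.t.}\quad&0\preceq W\preceq\kappa R_i,\\
&\tr W_{tt}=2g_{it}\quad\text{if }\xi_{it}<\bar\xi_{it},\\
&\tr W_{tt}\ge2g_{it}\quad\text{if }\xi_{it}=\bar\xi_{it},
\end{split}
\end{equation}
where $W_{tt}$ is the diagonal block that belongs to task $t$.

\begin{theorem}\label{th:price}
Under Assumptions~\ref{as:cost}--\ref{as:rank},
\begin{equation}\label{eq:price}
\Pi_i(\xi)=\max\{c_i(\xi_i),\ \kappa_i-L\}.
\end{equation}
These prices can be approached for all sensors simultaneously, with one round of truthful reports. The inequality ``$\ge$'' needs only Assumption~\ref{as:cost}.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:price}.
\end{IEEEproof}

No mechanism with efforts $\xi$ has MSE below $\tr\Sigma_g$, and truthful reports attain this value. Over the profiles covered by the theorem, problem (\ref{eq:P}) therefore becomes
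\begin{equation}\label{eq:P2}
\inf_\xi\ \sum_i\max\{c_i(\xi_i),\kappa_i-L\}\quad\text{s.t.}\quad\tr\Sigma_g\le\bar\Sigma .
\end{equation}

\begin{remark}
The price equals the effort cost, as it does in \cite{chen}, exactly when $L\ge\kappa_i-c_i(\xi_i)$. For a sensor with one task, taking traces in (\ref{eq:SDP}) shows that $W=\kappa R_i$ is optimal. Thus $\kappa_i=2\xi_ic_i'(\xi_i)/\tr R_i$, which gives (\ref{eq:headline}) with $\nu=\tr R_i$.
\end{remark}

\section{Optimal Mechanism for Gaussian Data}\label{sec:gauss}
We first work out three special cases with $L=0$, and then give the mechanism behind Theorem~\ref{th:price}.

\subsection{Solving Problem (\ref{eq:P2})}
In the scalar model of \cite{chen}, write $\xi_x=\Sigma_x^{-1}$ and $h_i=\xi_i\Sigma_g$. A convex cost satisfies $\xi_ic_i'(\xi_i)\ge c_i(\xi_i)$, so
\begin{equation}\label{eq:scalar}
\Pi_i=\frac{2\xi_ic_i'(\xi_i)}{1-h_i}>2c_i(\xi_i).
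\end{equation}
Assume $\xi_x\bar\Sigma<1$. Scaling all efforts down lowers every $h_i$ and every price. The MSE constraint therefore binds, which means that $\xi_i=h_i/\bar\Sigma$ and $\sum_ih_i=1-\xi_x\bar\Sigma$. In the first two cases below, we suppose that the caps $\bar\xi_i$ do not bind.

\subsubsection{Special Case: Quadratic Cost}
Let $c_i(\xi_i)=l\xi_i^2$. Since $h^2/(1-h)$ is convex, equal efforts are optimal, and the value of (\ref{eq:P}) is
\[
\frac{4l(\bar\Sigma^{-1}-\xi_x)^2}{N-1+\xi_x\bar\Sigma}.
\]
With unbounded fines, the value is $l(\bar\Sigma^{-1}-\xi_x)^2/N$ \cite{chen}.

\subsubsection{Special Case: Linear Cost}
Let $c_i(\xi_i)=l_i\xi_i$. The objective $2\bar\Sigma^{-1}\sum_il_ih_i/(1-h_i)$ is convex, and its optimality conditions give
\begin{equation}\label{eq:water}
\begin{gathered}
h_i=\big(1-\sqrt{l_i/\lambda}\big)_+,\\
\sum_i\Pi_i=\frac2{\bar\Sigma}\sum_i\big(\sqrt{\lambda l_i}-l_i\big)_+ ,
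\end{gathered}
\end{equation}
where $\lambda$ is fixed by $\sum_ih_i=1-\xi_x\bar\Sigma$. If only one $h_i$ is positive, this value is approached by recruiting a second sensor with vanishing effort. Expensive sensors can be worth recruiting because they make the cheap ones easier to check.

\subsubsection{Special Case: Dynamic Estimation}
Dynamic problems were left open in \cite{chen}. Let $x_{t+1}=Fx_t+w_t$, where the initial state and the process noises are independent nondegenerate centered Gaussians. Let $y_{it}=Cx_t+v_{it}$ for $1\le t\le T$, where $C$ has full row rank $r$. Each of $N\ge2$ sensors chooses its effort schedule in advance at cost $\sum_tc(\xi_{it})$, with $\log c(e^u)$ convex, and is paid at time $T$. With $x=(x_1,\dots,x_T)$, Theorem~\ref{th:price} prices every positive schedule.

Suppose that all efforts equal $\xi_0$. Averaging the other sensors' measurements shows that $B_i\preceq I/((N-1)\xi_0)$, so $R_i\succeq(1-1/N)I$. Taking $W=(2\xi_0c'(\xi_0)/r)I$ in (\ref{eq:SDP}), we find that the price equals the effort cost $Tc(\xi_0)$ whenever
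\[
T\ge\frac{2N\xi_0c'(\xi_0)}{r(N-1)c(\xi_0)}.
\]
For linear costs, four time steps suffice, whatever the matrix $F$.

\subsection{Optimal Mechanism}
Fix a sensor and drop its index. Choose an expected payment $P>\max\{c(\xi),\kappa-L\}$, and put $A=P+L$. There is a matrix $W$ that meets the trace constraints of (\ref{eq:SDP}) and satisfies $0\prec W\prec AR$. To obtain it, take a convex combination of an optimal $W$ and a positive diagonal matrix with block traces $2g_t$, with small weight on the latter. For $s>0$, define
\begin{equation}\label{eq:K}
\begin{gathered}
M=A^{-1}D^{-1/2}WD^{-1/2},\qquad G=(I+S/s)^{-1},\\
K_s=GM^{-1}G-GS .
\end{gathered}
\end{equation}
Let $\Gamma=\Cov(\mu)$, which is positive definite by Assumption~\ref{as:rank}.

In mechanism $\M_1$, the sensor submits a report $y_r$ of its measurement. The estimator computes $\mu$ from the other reports and the target efforts, and pays
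\begin{equation}\label{eq:pay}
p=-L+\beta\,\frac{\phi_{sI}(\mu)}{\phi_\Gamma(\mu)}\,\phi_{K_s}(\mu-Gy_r),
\end{equation}
where $\beta=A/\phi_{K_s+GS}(0)$.

\begin{theorem}\label{th:mech}
Let Assumptions~\ref{as:cost}--\ref{as:rank} hold, and let $s$ be sufficiently large. Then $K_s\succ0$, and under $\M_1$ the target efforts with truthful reports form a Nash equilibrium. At the target effort, the truth is the only optimal report. Each sensor receives its chosen $P$ in expectation.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:mech}.
\end{IEEEproof}

The last factor in (\ref{eq:pay}) rewards agreement with the other sensors. Its shape $K_s$ equates marginal reward and marginal cost in every task below its cap. The density ratio flattens the prior, so that guessing without measuring earns almost nothing above $-L$.

\section{An Asymptotically Optimal Mechanism for Non-Gaussian Data}\label{sec:general}
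Now let $x\in\mathbb R^d$ have a prior density $\pi$ that is continuous almost everywhere and has compact support $\Theta$. Given $x$, the sensors draw independent samples. Those of sensor $i$ have density $f_i(\cdot\mid x)$ with respect to a $\sigma$-finite measure on a standard Borel space.

\begin{assumption}\label{as:smooth}
There is a compact convex set $\Omega$, with $\Theta$ in its interior, on which the following hold for each $i$.
\begin{itemize}
\item The densities are positive, and distinct parameters give distinct distributions.
\item The function $\log f_i(y\mid\cdot)$ is $C^3$. Its derivatives of orders one to three are bounded in norm by some $\Psi(y)$ with $\sup_{x\in\Omega}\E_x[e^{a_0\Psi}]<\infty$ for some $a_0>0$.
\item The Fisher information $J_i(x)$ is positive definite.
\end{itemize}
\end{assumption}

Examples include Bernoulli, multinomial and Poisson data, Gaussians with unknown mean and variance, and the Cauchy location family.

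Let $n$ be a scale parameter and let $L=0$. Sensor $i$ chooses a sample size $m_i\le n\bar\xi_i$ before sampling, at cost $nc_i(m_i/n)$. A linear $c_i$ means a constant cost per sample. In this section, the second alternative of Assumption~\ref{as:convex} is read as ``$d=1$ and $c_i$ is convex''.

A sequence of mechanisms \emph{implements} a positive profile $\xi$ if, for large $n$, they have Nash equilibria with nonnegative utilities and with $m_i/n\to\xi_i$. Put $J=\sum_j\xi_jJ_j$ and, for $N\ge2$,
\begin{gather}
\nu_i=\max_{x\in\Theta}\big(d-\tr[J(x)^{-1}\xi_iJ_i(x)]\big),\label{eq:nu}\\
\Pi_i^{(\nu)}=\max\{c_i(\xi_i),\ 2\xi_ic_i'(\xi_i)/\nu\}.
\end{gather}

\begin{theorem}\label{th:general}
Let Assumptions~\ref{as:cost}, \ref{as:convex} and \ref{as:smooth} hold.
\begin{enumerate}
\item Every sequence that implements $\xi$ satisfies $\liminf\E[p_i]/n\ge\Pi_i^{(d)}$, even if the mechanisms observe $x$.
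\item If they do not observe $x$, and the equilibrium payments $p_i/n$ are uniformly integrable, then $\liminf\E[p_i]/n\ge\Pi_i^{(\nu_i)}$.
\item For any numbers $P_i>\Pi_i^{(\nu_i)}$, there is a sequence $\M_2$ that implements $\xi$ with truthful reports and without observing $x$, for which $p_i/n$ is bounded and $\E[p_i]/n\to P_i$. If $x$ is observed, the same holds for any $P_i>\Pi_i^{(d)}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:general}.
\end{IEEEproof}

Mechanism $\M_2$ rewards a forecast of the other sensors' pooled estimate through a Gaussian kernel of width proportional to $n^{-1/2}$. Its equilibrium is exact for every large $n$.

Part 1 does not follow from a Gaussian approximation in total variation, because a mechanism may put all of its reward on events of vanishing probability. We use instead the following bound, which holds at every data set. Fix a sensor. Write $f_x^m$ and $\PP_x^m$ for the density and the law of $m$ samples, and $\hat x(y)$ for a measurable maximum likelihood estimate (MLE) over $\Omega$.

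\begin{lemma}\label{lem:fake}
Let Assumption~\ref{as:smooth} hold, and fix $0<\tau<1$ and $0<\epsilon<1-\tau$. For all large $m$ there is a randomized map from $\lfloor\tau m\rfloor$ samples to $m$ samples, not depending on $x$, whose output density $\tilde f_x$ satisfies
\begin{equation}\label{eq:fake}
\frac{\tilde f_x(y)}{f_x^m(y)}\ge(1-\epsilon)\tau^{d/2}
\exp\Big(\frac{1-\tau-\epsilon}{2}\,Q\,\mathbf 1_{\mathcal G_x}(y)\Big)
\end{equation}
for all $x\in\Theta$ and all $y$. Here $Q=m\|x-\hat x(y)\|^2_{J_i(\hat x(y))}$, and the events $\mathcal G_x$ satisfy $\inf_{x\in\Theta}\PP_x^m(\mathcal G_x)\to1$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{ap:fake}.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}
Consider the scalar model with $\xi_x=2$, $\bar\Sigma=0.1$, and two sensors with linear costs $l_1=1$ and $l_2=4$. The effort cost is minimized by giving all eight required units of precision to sensor 1, at cost $8$. Without fines, the price of allocations near this one tends to $80$ by (\ref{eq:scalar}). The optimal allocation (\ref{eq:water}) is $(\xi_1,\xi_2)=(6,2)$, with prices $30$ and $20$.

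Next consider $N$ identical sensors with equal sample sizes and a constant cost per sample. Then $\nu_i=d(1-1/N)$ in every model satisfying Assumption~\ref{as:smooth}. By parts 2 and 3 of Theorem~\ref{th:general}, the least limiting ratio of payment to cost is
\[
\max\Big\{1,\ \frac{2N}{d(N-1)}\Big\}.
\]
This ratio, shown in Table~\ref{tab:ratio}, depends on neither the prior nor the sampling distribution.

\begin{table}[t]
\centering
\caption{Least limiting ratio of payment to sampling cost}
\label{tab:ratio}
\begin{tabular}{lcccc}
\toprule
&$N=2$&$N=3$&$N=10$&$x$ observed\\
\midrule
$d=1$&$4$&$3$&$20/9$&$2$\\
$d=2$&$2$&$3/2$&$10/9$&$1$\\
$d=3$&$4/3$&$1$&$1$&$1$\\
$d\ge4$&$1$&$1$&$1$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary}\label{sec:sum}
We determined the price of unverifiable data when fines are limited, exactly in linear Gaussian models and asymptotically in smooth parametric models. The rent is set by marginal costs and residual degrees of freedom.

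The prices are infima, and payments that approach them can have large variance. As in \cite{chen}, costs are known, equilibrium efforts are deterministic and fixed in advance, and other equilibria are not excluded. Adaptive sampling and secretly randomized effort assignments are outside our model. For non-Gaussian data without ground truth, if payments are not uniformly integrable, we have shown only that the price lies between $\Pi_i^{(d)}$ and $\Pi_i^{(\nu_i)}$. These bounds meet as the sensor's share of the information tends to zero.

\appendices
\section{Proof of Theorem \ref{th:price}}\label{ap:price}
The upper bound is Theorem~\ref{th:mech}. For the lower bound, fix an equilibrium and a sensor, drop its index, and let $A=\E[p]+L$, which we may assume finite. Nonnegative utility gives $\E[p]\ge c(\xi)$. It remains to show that $A\ge\kappa$.

Call task $t$ \emph{capped} if $\xi_t=\bar\xi_t$. Take a vector $\lambda$ with $\lambda_t\ge0$ on capped tasks, and let $\Lambda$ be block diagonal with blocks $\lambda_tI$. For small $\epsilon>0$, the efforts $\xi_t'=\xi_t/(1+\epsilon\lambda_t)$ are feasible. In Lemma~\ref{lem:gauss} they give $\Delta=\epsilon Z^\top\Lambda Z$, where $Z=D^{1/2}S^{-1/2}$. The deviation is not profitable, so
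\[
A\Big(1-\det\big(I+\epsilon(Z^\top\Lambda Z)_+\big)^{-1/2}\Big)\ge c(\xi)-c(\xi').
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $A\tr(Z^\top\Lambda Z)_+\ge2\lambda^\top g$.

We have $\tr X_+=\max_{0\preceq Y\preceq I}\tr(XY)$ and $ZZ^\top=R$. Substituting $W=AZYZ^\top$ therefore yields
\begin{equation}\label{eq:support}
\max_{0\preceq W\preceq AR}\ \sum_t\lambda_t\tr W_{tt}\ \ge\ 2\lambda^\top g .
\end{equation}
Consider the set of vectors $(\tr W_{tt})_t-b$, where $0\preceq W\preceq AR$ and $b\ge0$ is supported on capped tasks. It is closed and convex. If it did not contain $2g$, a strictly separating vector $\lambda$ would be nonnegative on capped tasks and would violate (\ref{eq:support}). Hence $A$ is feasible in (\ref{eq:SDP}).

\section{Proof of Theorem \ref{th:mech}}\label{ap:mech}
The condition $0\prec W\prec AR$ says that $0\prec M\prec S^{-1}$. Thus $K_s\to K_\infty=M^{-1}-S\succ0$ as $s\to\infty$. Suppose that the other sensors follow the stated strategies. Let $V_s(\xi')$ be the supremum of $\E[p+L]$ over strategies with effort $\xi'$. It suffices to identify the best report at $\xi$, and to prove that $V_s(\xi)=A$ and
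\begin{equation}\label{eq:goal}
V_s(\xi')\le A-c(\xi)+c(\xi')\quad\text{for all feasible }\xi'.
\end{equation}

\emph{Reports.} Let $\xi'=\xi e^u$, with noise covariance $D(u)$. The measurement is $y=\mu+\zeta$, where $\zeta\sim\N(0,B+D(u))$ is independent of $\mu$. The density ratio in (\ref{eq:pay}) replaces the law of $\mu$ by $\N(0,sI)$. Under this new law, $\mu$ given $y$ is Gaussian, with some mean $\hat\mu$ and with covariance
\[
Y_s(u)=\big(s^{-1}I+(B+D(u))^{-1}\big)^{-1}.
\]
The conditional expectation of the kernel is then $\phi_{K_s+Y_s(u)}(\hat\mu-Gy_r)$, which is maximized only at $Gy_r=\hat\mu$. At $u=0$ we have $\hat\mu=Gy$ and $Y_s(0)=GS$. So the truth is the only optimal report, and $V_s(\xi)=A$. In general $V_s(\xi e^u)=Ae^{\chi_s(u)}$, where
\[
\chi_s(u)=-\frac12\log\frac{\det(K_s+Y_s(u))}{\det(K_s+Y_s(0))}.
\]

\emph{Slope and curvature.} Let $E_t$ be the coordinate projection on task $t$. At $u=0$ we have $\partial Y_s/\partial u_t=-GDE_tG$ and $K_s+Y_s=GM^{-1}G$. With $\omega_t=\frac12\tr W_{tt}$, it follows that
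\begin{equation}\label{eq:slope}
\frac{\partial\chi_s}{\partial u_t}(0)=\frac12\tr(MDE_t)=\frac{\omega_t}{A}.
\end{equation}
The function $\chi_s(u)$ is smooth in $(1/s,u)$ up to $1/s=0$. Hence $\chi_s\to\chi_\infty$ in $C^2$ on compact sets, where
\[
\chi_\infty(u)=\text{const}-\tfrac12\log\det(K_\infty+B+D(u)).
\]
Expand this determinant in the diagonal entries of $D(u)$. The coefficients are principal minors of $K_\infty+B\succ0$. The determinant is therefore a positive combination of terms $e^{-k^\top u}$, in which $k=0$ and every unit vector $k$ occur. The Hessian of its logarithm is the covariance of $k$ under weights proportional to these terms, so it is positive definite. Consequently, on any fixed compact box, $\chi_s$ is concave for all large $s$.

\emph{Small efforts.} The function $V_s$ is nondecreasing in each effort, since a sensor can add noise to a measurement or discard it. Let $\xi^{(t)}$ have component $t$ equal to $\delta\xi_t$ and all other components at their caps. By the expansion above, $\lim_sV_s(\xi^{(t)})$ tends to zero with $\delta$. Since $A>c(\xi)$, we can fix $\delta\in(0,1)$ such that $V_s(\xi^{(t)})<A-c(\xi)$ for all $t$ and all large $s$. This proves (\ref{eq:goal}) whenever some $\xi'_t\le\delta\xi_t$.

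\emph{Other efforts.} The remaining $u$ lie in a fixed compact box. Each satisfies $\omega^\top u\le g^\top u$, because $\omega_t\ge g_t$, with equality unless task $t$ is capped, in which case $u_t\le0$.

Under the first alternative of Assumption~\ref{as:convex}, the function $A-c(\xi)+c(\xi e^u)$ is log-convex, being the sum of a positive constant and a log-convex function. The tangent to its logarithm at $u=0$ gives
\begin{equation}\label{eq:tangent}
Ae^{g^\top u/A}\le A-c(\xi)+c(\xi e^u).
\end{equation}
Concavity and (\ref{eq:slope}) give $\chi_s(u)\le\omega^\top u/A\le g^\top u/A$, and (\ref{eq:goal}) follows.

Under the second alternative, the limit of $V_s(\xi')$ is a multiple of $(K_\infty+B+1/\xi')^{-1/2}$, whose second derivative is negative. So $V_s$ is concave on $[\delta\xi,\bar\xi]$ for large $s$. On this interval,
\[
V_s(\xi')\le A+\frac\omega\xi(\xi'-\xi)\le A+c'(\xi)(\xi'-\xi),
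\]
and convexity of $c$ gives (\ref{eq:goal}).

\section{Proof of Lemma \ref{lem:fake}}\label{ap:fake}
In this appendix we write $J$ for $J_i$. Let $\ell$ be the log-likelihood of a sample of size $m$. Call the sample \emph{regular} if
\begin{equation}\label{eq:regular}
\Big|\ell(x')-\ell(\hat x)+\frac m2\|x'-\hat x\|^2_{J(\hat x)}\Big|\le m^{-0.1}
\end{equation}
for all $x'\in\Omega$ with $|x'-\hat x|\le m^{-0.4}$. Let $\mathcal G_x^0$ be the set of regular samples with $|\hat x-x|\le m^{-0.44}$. Define $\mathcal G_x$ in the same way, with $2m^{-0.44}$ in place of $m^{-0.44}$. Fix a compact neighborhood $\Theta'$ of $\Theta$ in the interior of $\Omega$. We need the following form of standard likelihood asymptotics.

\begin{lemma}\label{lem:mle}
Uniformly in $x\in\Theta'$, the probability $1-\PP_x^m(\mathcal G_x^0)$ tends to zero faster than every power of $m$, and $\sqrt m(\hat x-x)$ converges in law to $\N(0,J(x)^{-1})$.
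\end{lemma}

\begin{IEEEproof}
The bound $f(y\mid x')\le f(y\mid x)e^{\Psi(y)|x'-x|}$ justifies differentiation under the integral. So the score has mean zero, the Hessian of $\log f$ has mean $-J$, the function $J$ is Lipschitz, and the Kullback--Leibler divergence is continuous. By Bernstein's inequality, outside an event of probability $O(e^{-bm^{0.1}})$,
\begin{gather*}
|\nabla\ell(x)|\le m^{0.55},\qquad\|\nabla^2\ell(x)+mJ(x)\|\le m^{0.55},\\
\textstyle\sum_{j}\Psi(y_j)\le C_0m ,
\end{gather*}
where $b,C_0>0$ do not depend on $x$. The last bound makes $\ell$ and $\nabla^2\ell$ Lipschitz with constant $C_0m$. Hence, for fixed small $r,\gamma>0$, we have $\nabla^2\ell\preceq-\gamma mI$ on the ball of radius $r$ about $x$.

At distance $r$ or more from $x$, the divergence is at least some $3\gamma'>0$, by identifiability and compactness. Apply Bernstein's inequality at the points of a finite $(\gamma'/C_0)$-net of this region. Outside a further event of exponentially small probability, $\ell\le\ell(x)-\gamma'm$ throughout the region.

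Thus $\hat x$ is a stationary point inside the ball, and strong concavity gives $|\hat x-x|\le m^{-0.45}/\gamma$. Within distance $m^{-0.4}$ of $\hat x$ we then have $\nabla^2\ell=-mJ(\hat x)+O(m^{0.6})$. So the left side of (\ref{eq:regular}) is $O(m^{-0.2})$. Finally,
\[
0=\nabla\ell(\hat x)=\nabla\ell(x)-mJ(x)(\hat x-x)+O(m^{0.1}).
\]
Lyapunov's central limit theorem applies along every convergent sequence of parameters, which gives the uniform convergence in law.
\end{IEEEproof}

The counterfeiting map mixes two procedures. The first covers $y\in\mathcal G_x$, and the second covers all other $y$. All error terms below are uniform in $x$ and $y$.

\emph{First procedure.} Put $k=\lfloor\tau m\rfloor$. Partition $\mathbb R^d$ into cubes of side $\delta/\sqrt m$, where $\delta>0$ is a small constant. For a cube $\mathcal C$ with center $z\in\Theta'$, let $\mathcal E_m$ and $\mathcal E_k$ be the sets of regular samples, of sizes $m$ and $k$, whose MLE lies in $\mathcal C$.

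By Lemma~\ref{lem:mle}, the probabilities $\PP_z^m(\mathcal E_m)$ and $\PP_z^k(\mathcal E_k)$ differ by $o(1)$ from the masses of $[-\delta/2,\delta/2]^d$ under $\N(0,J(z)^{-1})$ and $\N(0,(\tau J(z))^{-1})$, respectively. These masses are bounded away from zero, and the second density is at least $\tau^{d/2}$ times the first. Therefore
\begin{equation}\label{eq:cell}
\PP_z^k(\mathcal E_k)/\PP_z^m(\mathcal E_m)\ge\tau^{d/2}-o(1).
\end{equation}
The procedure finds the cube containing the MLE of the $k$ genuine samples, and outputs a draw from $\PP_z^m(\cdot\mid\mathcal E_m)$. If the center is not in $\Theta'$, it samples from a fixed member of the model.

Fix $x\in\Theta$ and $y\in\mathcal G_x$, and let $\mathcal C$ be the cube containing $\hat x(y)$. Its center $z$ lies in $\Theta'$ for large $m$. The output density at $y$ is at least
\begin{equation}\label{eq:out}
\PP_x^k(\mathcal E_k)\,f_z^m(y)/\PP_z^m(\mathcal E_m).
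\end{equation}
Applying (\ref{eq:regular}) to $y$ at the points $z$ and $x$ gives
\begin{equation}\label{eq:lr1}
\log\frac{f_z^m(y)}{f_x^m(y)}\ge\frac Q2-O(\delta^2)-o(1).
\end{equation}
Now take $y'\in\mathcal E_k$, with MLE $\hat x'$. Then $|\hat x'-\hat x(y)|\le\delta\sqrt{d/m}$ and $|x-\hat x'|\le k^{-0.4}$. Since $f_z^k(y')\le f_{\hat x'}^k(y')$, regularity of $y'$ and uniform continuity of $J$ give
\begin{equation}\label{eq:lr2}
\begin{split}
\log\frac{f_x^k(y')}{f_z^k(y')}
&\ge-\frac k2\|x-\hat x'\|^2_{J(\hat x')}-o(1)\\
&\ge-\frac{\tau+o(1)}2\big(\sqrt Q+O(\delta)\big)^2-o(1)\\
&\ge-\frac{\tau+\epsilon}2\,Q-O(\delta^2/\epsilon)-o(1).
\end{split}
\end{equation}
Exponentiating (\ref{eq:lr2}) and integrating over $\mathcal E_k$ bounds $\PP_x^k(\mathcal E_k)/\PP_z^k(\mathcal E_k)$ from below. With (\ref{eq:cell}) and (\ref{eq:lr1}), this shows that (\ref{eq:out}) is at least
\begin{equation}\label{eq:first}
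\big(\tau^{d/2}-o(1)\big)\,e^{-O(\delta^2/\epsilon)}\,e^{(1-\tau-\epsilon)Q/2}f_x^m(y).
\end{equation}

\emph{Second procedure.} Let $\mathcal Z\subset\Theta$ be a $(1/m)$-net of $\Theta$ with $O(m^d)$ points. Put $\bar\Psi(y)=m^{-1}\sum_j\Psi(y_j)$ and
\[
q(y)=\sum_{z\in\mathcal Z}f_z^m(y)\,e^{\bar\Psi(y)}\,\mathbf 1\{y\notin\mathcal G_z^0\}.
\]
If $z$ is the net point nearest to $x$, then $f_x^m\le f_z^me^{\bar\Psi}$ and $\mathcal G_z^0\subset\mathcal G_x$. Thus $q\ge f_x^m$ outside $\mathcal G_x$, for every $x\in\Theta$.

For $m\ge2/a_0$, Jensen's inequality gives $\E_z[e^{2\bar\Psi}]\le(\E_z[e^{a_0\Psi}])^{2/a_0}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mle}, the total mass $q_m=\int q$ therefore tends to zero.

With probability $q_m$, the map ignores its input and draws from $q/q_m$. Otherwise it runs the first procedure. Outside $\mathcal G_x$ we get $\tilde f_x\ge f_x^m$. On $\mathcal G_x$, the density $\tilde f_x$ is at least $1-q_m$ times (\ref{eq:first}). Choosing $\delta$ small and then $m$ large proves (\ref{eq:fake}).

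\section{Proof of Theorem \ref{th:general}}\label{ap:general}
The symbol $o_P(1)$ refers to the joint law of $x$ and the samples. We first record a version of the Bernstein--von Mises theorem.

\begin{lemma}\label{lem:bvm}
Take a set of sensors with sample sizes $m_j$, where each $m_j/n$ has a positive limit, and let $\hat x_j$ be their MLEs. Consider the Gaussian law with precision $\sum_jm_jJ_j(\hat x_j)$ and mean
\begin{equation}\label{eq:pool}
\Big(\sum_jm_jJ_j(\hat x_j)\Big)^{-1}\sum_jm_jJ_j(\hat x_j)\hat x_j .
\end{equation}
Its total variation distance from the posterior of $x$ given these samples is $o_P(1)$.
\end{lemma}

\begin{IEEEproof}
Let $U$ be the ball of radius $n^{-0.42}$ about one of the $\hat x_j$. By Lemma~\ref{lem:mle}, with probability tending to one, all the samples are regular and all the MLEs are within $O(n^{-0.44})$ of $x$. In particular $\PP(x\in U)\to1$, so the posterior gives $U$ mass $1-o_P(1)$. So does the Gaussian. Almost surely, $\pi$ is positive and continuous at $x$. By (\ref{eq:regular}), the ratio of the two densities is therefore constant on $U$ up to a factor $1+o_P(1)$.
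\end{IEEEproof}

\subsection{Parts 1 and 2}
Pass to a subsequence along which $\E[p_i]/n$ tends to its lower limit $P$, which we may assume finite. Nonnegative utility gives $P\ge c_i(\xi_i)$. Let $\bar p\ge0$ be the conditional expectation of $p_i/n$ given the inputs to the equilibrium message rules, and also given $x$ if it is observed.

Let sensor $i$ draw only $\lfloor\tau m_i\rfloor$ samples, apply Lemma~\ref{lem:fake}, and feed the result to its equilibrium message rule. Put $\alpha=1-\tau-\epsilon$. Its expected payment, divided by $n$, is then at least
\begin{equation}\label{eq:dev}
(1-\epsilon)\tau^{d/2}\,\E\big[\bar p\,\exp(\alpha Q\mathbf 1_{\mathcal G_x}/2)\big],
\end{equation}
where the expectation is under the equilibrium law. In part 1, we bound the exponential below by $1$.

In part 2, $\bar p$ depends only on the samples. For $b>1$ define
\[
\psi_b(z)=\E\Big[\min\big\{b,\ \exp\big(\tfrac\alpha2\|\zeta\|^2_{\xi_iJ_i(z)}\big)\big\}\Big],
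\]
where $\zeta\sim\N(0,J(z)^{-1})$ and $J=\sum_j\xi_jJ_j$. Anderson's inequality \cite{anderson} states that shifting a centered Gaussian cannot decrease the expectation of a nonnegative even function with convex sublevel sets. Together with Lemmas~\ref{lem:mle} and~\ref{lem:bvm}, it gives
\[
\E\big[\min\{b,e^{\alpha Q\mathbf 1_{\mathcal G_x}/2}\}\mid\text{all samples}\big]\ge\min_\Theta\psi_b-o_P(1).
\]
The error term can be taken in $[0,b]$. The variables $\bar p$ are uniformly integrable, being conditional expectations of $p_i/n$. So the error contributes $o(1)$ to (\ref{eq:dev}). As $b\to\infty$, the function $\psi_b(z)$ increases to
\[
\det\big(I-\alpha J(z)^{-1}\xi_iJ_i(z)\big)^{-1/2}\ge e^{\alpha(d-\nu_i)/2}.
\]
The convergence is uniform on $\Theta$ by Dini's theorem.

Take $\nu=d$ in part 1 and $\nu=\nu_i$ in part 2. Let $n\to\infty$, then $b\to\infty$, and then $\epsilon\to0$. Since the deviation is not profitable,
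\[
P-c_i(\xi_i)\ge\tau^{d/2}e^{(1-\tau)(d-\nu)/2}P-c_i(\tau\xi_i).
\]
Rearranging, dividing by $1-\tau$ and letting $\tau\to1$ gives $P\nu/2\ge\xi_ic_i'(\xi_i)$.

\subsection{Part 3}
\emph{The mechanism.} Fix $i$, and write $P=P_i$, $\xi=\xi_i$, $c=c_i$ and $g=\xi c'(\xi)$. For small $\eta\ge0$ and $\xi'>0$, put
\begin{align*}
B(z)&=\Big((1-\eta)\sum_{j\ne i}\xi_jJ_j(z)\Big)^{-1},\\
S_{\xi'}(z)&=B(z)+(\xi'J_i(z))^{-1},\\
\nu^\eta(z)&=\tr\big[S_\xi(z)^{-1}(\xi J_i(z))^{-1}\big].
\end{align*}
At $\eta=0$, the last quantity equals the one maximized in (\ref{eq:nu}). We can therefore fix $\eta>0$, common to all sensors, and a closed ball $\mathcal O\subset\Omega$ centered in $\Theta$, such that $\nu^\eta>2g/P$ on $\mathcal O$. On this ball let
\[
K(z)=\Big(\frac{P\nu^\eta(z)}{2g}-1\Big)S_\xi(z)\succ0 .
\]
Choose a continuous $w\ge0$ on $\mathbb R^d$ that vanishes outside $\mathcal O$ and has $\E[w(x)]=1$.

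Each sensor reports a list of samples. Let $\bar x$ be the pooled estimate (\ref{eq:pool}) computed from the first $\lfloor(1-\eta)\xi_jn\rfloor$ reported samples of each $j\ne i$. If one of these lists is too short, set $p_i=0$. Otherwise set $p_i=n\sigma_n(a,\bar x)$, where
\[
\sigma_n(a,\bar x)=Pw(a)\,\frac{\phi_{K(a)}\big(\sqrt n(\bar x-a)\big)}{\phi_{K(a)+S_\xi(a)}(0)} .
\]
The estimator chooses $a\in\mathcal O$ to maximize the conditional expectation of $\sigma_n(a,\bar x)$ given the list of sensor $i$, computed as if all reported samples were genuine. A measurable maximizer exists by continuity and compactness. The ratio $p_i/n$ is nonnegative and bounded.

Suppose that the other sensors supply enough genuine samples. Every report of sensor $i$ leads to some $a\in\mathcal O$, and the truthful report leads to a best one. So the truth is optimal at every sample size $m$. Let $V_n(m)$ be the resulting value of $\E[p_i]/n$. It is nondecreasing in $m$, and it does not depend on the exact sample sizes of the others.

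\emph{The limiting value.} Let $m/n\to\xi'>0$. Given $x$, the vector $\sqrt n(\bar x-x)$ is independent of the samples of sensor $i$. By Lemma~\ref{lem:mle}, it converges in law to $\N(0,B(x))$, uniformly on $\Theta$. Apply Lemma~\ref{lem:bvm} to sensor $i$ alone. It follows that, given this sensor's samples, the law of $\sqrt n(\bar x-\hat x_i)$ is within bounded Lipschitz distance $o_P(1)$ of $\N(0,S_{\xi'}(\hat x_i))$.

The functions $\zeta\mapsto\sigma_n(a,\hat x_i+\zeta/\sqrt n)$ are uniformly bounded and uniformly Lipschitz. Hence, uniformly in $a$, the conditional expectation of $\sigma_n$ equals
\[
Pw(a)\,\frac{\phi_{K(a)+S_{\xi'}(\hat x_i)}\big(\sqrt n(\hat x_i-a)\big)}{\phi_{K(a)+S_\xi(a)}(0)}+o_P(1).
\]
The main term is $o(1)$ when $|a-\hat x_i|>n^{-1/4}$. By uniform continuity, its maximum over $a$ is $w(x)v(x,\xi')+o_P(1)$, where
\[
v(z,\xi')=P\sqrt{\frac{\det(K(z)+S_\xi(z))}{\det(K(z)+S_{\xi'}(z))}}
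\]
and the product is read as zero outside $\mathcal O$. Thus $V_n(m)\to V(\xi')=\E[w(x)v(x,\xi')]$. The limit is continuous and tends to $V(0)=0$ at the origin. Since each $V_n$ is nonnegative and monotone,
\begin{equation}\label{eq:unif}
\max_{0\le m\le n\bar\xi_i}|V_n(m)-V(m/n)|\to0 .
\end{equation}

\emph{The equilibrium.} Up to a constant, $\log v(z,\xi e^u)$ equals $-\frac12\sum_{k=1}^d\log(1+b_ke^{-u})$ for some $b_k>0$. It is therefore strictly concave in $u$. By the choice of $K$, its slope at zero is $g/P$. Under the first alternative of Assumption~\ref{as:convex}, inequality (\ref{eq:tangent}) with $A=P$ gives
\[
v(z,\xi')<P-c(\xi)+c(\xi')\qquad\text{for }\xi'\ne\xi .
\]
Under the second alternative, $d=1$ and $v(z,\cdot)$ is strictly concave with slope $c'(\xi)$ at $\xi$, so the same inequality holds.

Averaging shows that $V-c$ has the unique maximizer $\xi$, with value $P-c(\xi)>0$. The function $V-c$ is continuous away from the origin, and near the origin it is at most $V$, which tends to zero. Its supremum outside any neighborhood of $\xi$ is therefore below $P-c(\xi)$.

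By (\ref{eq:unif}), any maximizer $m_i$ of $V_n(m)-c(m/n)$ satisfies $m_i/n\to\xi$ and $V_n(m_i)\to P$. This holds for every sensor. So for large $n$, each sensor has positive utility and does supply the samples needed to pay the others. These sample sizes, with truthful reports, form the required Nash equilibrium.

If $x$ is observed, the same argument applies with $\bar x=x$ and $B=0$, in which case $\nu^\eta=d$.

\end{document}
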